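# Penalty-Independent Gains and Periodic Solutions in Distributed Nash Equilibrium Seeking of a Generalized Noncooperative Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the distributed penalty method of Sun and Hu, each player descends its objective function plus α times a squared penalty, using consensus estimates and a small gain ε. Accuracy requires a large α. This article asks whether ε can be fixed before α is chosen. We consider games with a ρ-strongly monotone, θ-Lipschitz pseudogradient and private nonsmooth convex costs, on connected undirected graphs. For three or more players subject only to irredundant analytic convex inequalities with a Slater point, the answer is positive for all ρ and θ if and only if no inequality couples two players. In the coupled case, every network admits a smooth game whose equilibrium is strictly feasible and locally exponentially stable, but for which the method has a periodic solution for each small ε and all large α. The same game defeats the fully distributed ℓ₁ method. For affine coupling inequalities and large α/θ and θ/ρ, the worst-case gain threshold has exact order ρ/(θα). In contrast, if the shared constraints are affine equalities and each player uses a single estimator gain, one gain serves every α. Slack variables extend this property to affine inequalities for α ≥ 1 without moving the equilibrium.**

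***Index Terms*—Multiagent system, Nash equilibrium seeking, penalty methods, periodic solutions, singular perturbation.**

## I. Introduction

### A. Literature Review

*1) Penalty Methods for Generalized Games:* In a generalized Nash equilibrium problem (GNEP), the players are coupled through constraints as well as objective functions [2]. Centralized penalty methods for GNEPs were studied in [3] and [4]. Over a network, penalties avoid the exchange of multipliers, and they were used in [1] and [5]–[8].

Sun and Hu [1] combined penalties with the leader-following estimator of [9]. For a fixed squared ℓ₂ penalty, they proved convergence to a neighborhood of the penalized equilibrium when ε is below some ε*. The dependence of ε* on the penalty parameter α was not determined. Their analysis does not cover the ℓ₁ penalty evaluated at the estimates [1, Remarks 5 and 8].

*2) Gain Conditions:* Standard conditions for consensus-based seeking, such as those in [10], are quadratic in the Lipschitz constant of the pseudogradient. For a penalized game, they give ε of order $\alpha^{-2}$. The recent discrete-time scheme of [8] exploits the gradient structure of the penalty. It takes a constant step along the penalty gradient and a vanishing step along the pseudogradient, which corresponds to keeping εα fixed. These conditions are sufficient only. We know of no earlier result that decides whether the gain of the continuous-time method must decrease with α.

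### B. Motivation and Contribution

The centralized squared-penalty dynamics converge for every α [1, Th. 2], and in continuous time there is no discretization instability. Any conflict between ε and α must therefore come from the estimator. The question matters because a penalty parameter is normally raised until the accuracy is acceptable, and one would like to do so without retuning the network.

We obtain the following results.

1) With three or more players and no equalities, a single regular shared inequality produces periodic solutions in suitable ill-conditioned games, on every network (Theorem 2). The penalty vanishes near the equilibrium, so no local analysis detects the failure. The fully distributed ℓ₁ method can even stay away from *all* Nash equilibria. For analytic inequalities, this characterizes when a penalty-independent gain exists (Corollary 2).
2) If the shared penalty has a Lipschitz gradient, an explicit gain of order $1/\alpha$ gives global exponential convergence (Theorem 1). For affine inequalities, this bound and the periodic solutions match in both α and the condition number, when these are large (Corollary 1).
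3) For shared affine equalities and one estimator gain per player, the admissible gain does not depend on α or on the constraints (Theorem 3). Slack variables then remove the oscillations caused by affine inequalities (Corollary 3).

Perturbing a rotation to obtain a periodic solution is a classical device, recently used for best-response dynamics in [11]. The proof of Theorem 3 uses the multiplier idea of Brockett–Willems and Zames–Falb [12], [13].

## II. Notations and Preliminaries

We write $[a_i]_N=[a_1,\dots,a_N]^T$ and $[a]_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Vector inequalities are entrywise. Solutions of differential inclusions are absolutely continuous, and relations involving their derivatives hold almost everywhere.

We use the following chain rule [14, Lemma 3.3]. If $\Theta:\mathbb R^n\to\mathbb R$ is convex and $x(t)$ is locally Lipschitz, then for almost all $t$, $\frac{d}{dt}\Theta(x)=s^T\dot x$ for every $s\in\partial\Theta(x)$.

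## III. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R$ to solve

$$\min_{x_i}\ f_i(x)+\phi_i(x_i)\quad\text{s.t.}\quad g_{ik}(x_i)\le0,\quad g_l(x)\le 0,\quad Cx=d \tag{1}$$

where $k$ and $l$ range over finite sets. An inequality that depends on one action only is counted among the private constraints $g_{ik}$.

*Assumption 1:* The map $F=[\nabla_{x_i}f_i]_N$ is strongly monotone with modulus $\rho>0$ and θ-Lipschitz. Each $\phi_i:\mathbb R\to\mathbb R$ is convex and may be nonsmooth.

*Assumption 2:* The functions $g_{ik}$ and $g_l$ are convex and twice continuously differentiable, and the feasible set is nonempty.

*Assumption 3:* The communication graph, with weights $a_{ik}$ and Laplacian $L$, is undirected and connected.

These assumptions hold throughout. For fixed constraints, $\mathcal G(\rho,\theta)$ denotes the class of games satisfying Assumption 1. Let

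$$P(x)=\sum_l[g_l(x)]_+^2+\|Cx-d\|^2,\qquad \psi_i=\phi_i+\alpha\sum_k[g_{ik}]_+^2 .$$

Player $i$ keeps an estimate $y_i\in\mathbb R^N$ of $x$, with $y_{ii}=x_i$. The seeking law [1, eq. (16)] is

$$\begin{aligned}\dot x_i&\in-\varepsilon k_i\big(F_i(y_i)+\partial\psi_i(x_i)+\alpha\nabla_{x_i}P(y_i)\big)\\ \dot y_{ij}&=-w_{ij}\sum_{k}a_{ik}(y_{ij}-y_{kj}),\qquad j\ne i.\end{aligned}\tag{2}$$

By the *network* we mean the graph together with the positive gains $k_i$ and $w_{ij}$. When there are no equalities, we also consider the ℓ₁ law, which uses the same estimator and

$$\dot x_i\in-\varepsilon k_i\Big(F_i(y_i)+\partial\phi_i(x_i)+\alpha\sum_k\partial[g_{ik}(x_i)]_++\alpha\sum_l\partial_{x_i}[g_l(y_i)]_+\Big).\tag{3}$$

Let $\tilde x_\alpha$ be the unique zero of $F+[\partial\psi_i]_N+\alpha\nabla P$. We call (2) *convergent* if every solution exists for all $t\ge0$ and $y_i(t)\to\tilde x_\alpha$ for all $i$. The *gain threshold* $\varepsilon^*(\alpha,\rho,\theta)$ is the supremum of those $\bar\varepsilon\ge0$ such that (2) is convergent for all $\varepsilon\in(0,\bar\varepsilon)$ and all games in $\mathcal G(\rho,\theta)$.

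Let $\bar y_j$ collect the estimates $y_{ij}$, $i\neq j$. Then $\dot{\bar y}_j=A_j(x_j\mathbf 1-\bar y_j)$, where $A_j=[w_{ij}L_{ik}]_{i,k\ne j}$ is a nonsingular M-matrix. Thus $-A_j$ is Hurwitz, and $e^{-tA_j}$, $A_j^{-1}$, and $A_j\mathbf 1$ are nonnegative [15]. Define the *lags*

$$T_{ij}=(A_j^{-1}\mathbf 1)_i>0\quad(i\ne j),\qquad T_{jj}=0 .$$

Let $\tilde y_j=\bar y_j-x_j\mathbf 1$, and let $\tilde Y$ stack these errors. Let $Q_j\succ0$ solve $A_j^TQ_j+Q_jA_j=2I$, and set $E=\sum_j\tilde y_j^TQ_j\tilde y_j$ and $\Gamma=\max_j\|Q_j\mathbf 1\|$.

*Lemma 1:* 1) The estimator satisfies

$$\dot E\le-\|\tilde Y\|^2+\Gamma^2\|\dot x\|^2.\tag{4}$$

2) Suppose $\varepsilon u'=A_j(u_0\mathbf 1-u)+h$, where $u_0\le b$ and $h\le b\mathbf 1$ for a constant $b$. If $u_i\le b(1+T_{ij})$ for all $i\ne j$ initially, then this remains true.

*Proof:* Part 1 follows from $\dot{\tilde y}_j=-A_j\tilde y_j-\dot x_j\mathbf 1$ and Young's inequality. For part 2, the vector $U=b(\mathbf 1+A_j^{-1}\mathbf 1)-u$ obeys $\varepsilon U'=-A_jU+(b-u_0)A_j\mathbf 1+(b\mathbf 1-h)$, so it stays nonnegative. ■

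## IV. Shared Inequality Constraints

### A. A Sufficient Condition

*Theorem 1:* Suppose that $\nabla P$ is β-Lipschitz, as it is for affine shared constraints. If

$$0<\varepsilon\le\frac{k_{\min}\,\rho}{4\Gamma k_{\max}^2\,\theta(\theta+\alpha\beta)}\tag{5}$$

then (2) is convergent, and the convergence is exponential.

*Proof:* See Appendix A. ■

Private penalties do not enter (5), because each player knows its own action exactly.

### B. Periodic Solutions

*Assumption 4:* $N\ge3$ and there are no equality constraints. At some feasible point $x^0$, exactly one constraint $g$ is active. It depends only on the actions in a set $S$ with $|S|\ge2$, and $\nabla_{x_i}g(x^0)\ne0$ for all $i\in S$.

*Theorem 2:* Under Assumption 4, there exist $\rho_0,c_1,c_2>0$, depending only on the network and the constraints, with the following property. For all $0<\rho\le\rho_0\theta$, there are $\eta_0>0$ and a game in $\mathcal G(\rho,\theta)$ with smooth objective functions such that the following statements hold.

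1) The normalized Nash equilibrium $x^*$ is strictly feasible, and $\tilde x_\alpha=x^*$ for every α. The corresponding equilibrium of (2) and (3) is locally exponentially stable if $\varepsilon\le c_2\rho/\theta^2$.
2) Suppose that
$$\frac{c_1\rho}{\theta\alpha}\le\varepsilon\le\frac{c_2\rho}{\theta^2}.\tag{6}$$
Then (2) has a nonconstant periodic solution. Along it, and along all solutions from a nonempty open set of initial states, $x(t)$ stays at distance at least $\eta_0$ from every Nash equilibrium of (1).
3) If $\varepsilon\le c_2\rho/\theta^2$ and $\alpha\ge c_1\rho$, then (3) also has such an open set of initial states.

*Proof:* See Appendix B. ■

*Remark 1:* The game and $\eta_0$ are independent of ε and α, and the solutions above lie in one fixed bounded set. Thus convergence to an η-neighborhood, as in [1, Th. 4], also fails to be uniform in α on bounded sets of initial states.

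*Remark 2:* The mechanism is as follows. When $x$ slides along $g=0$, the lags cause the players' estimates of $g$ to differ by amounts of order ε. If εα is large compared with the force against the constraint, only the player with the largest estimate sees a violation. The constraint then pushes along that player's coordinate axis instead of along the normal. This push can increase the distance from the equilibrium.

### C. Main Results

*Corollary 1:* Suppose that Assumption 4 holds and the shared inequalities are affine. There is $c_3>0$, depending only on the network and the constraints, such that for $\rho\le\rho_0\theta$ and $\alpha\ge c_1\theta/c_2$,

$$\frac{c_3\rho}{\theta\alpha}\le\varepsilon^*(\alpha,\rho,\theta)\le\frac{c_1\rho}{\theta\alpha}.\tag{7}$$

*Proof:* The lower bound follows from (5). The upper bound holds because the interval (6) is nonempty. ■

*Corollary 2:* Let $N\ge3$. Suppose that there are no equalities and that some point satisfies all inequalities strictly. Suppose also that each shared inequality is real analytic and is not implied by the other constraints. On any network, the following are equivalent.

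1) $\inf_{\alpha>0}\varepsilon^*(\alpha,\rho,\theta)>0$ for all $0<\rho\le\theta$.
2) There is no shared inequality.

*Proof:* See Appendix C. ■

## V. Shared Equality Constraints

### A. A Gain That Serves Every Penalty Parameter

An equality penalty is as stiff as an inequality penalty. Nevertheless, it need not restrict the gain.

*Theorem 3:* Suppose that there are no shared inequalities and that $w_{ij}=w_i$ for all $j\neq i$. There is $c_4>0$, depending only on the network, such that (2) is convergent for all $0<\varepsilon\le c_4\rho/\theta^2$ and all $\alpha>0$. The conclusion remains true if $\alpha P$ is replaced by any convex quadratic function.

*Proof:* See Appendix D. ■

The hypothesis on $w_{ij}$ includes the common estimator gain used in the simulation of [1]. Example 2 shows that it cannot simply be dropped.

### B. Slack Variables

Suppose that the $g_l$ are affine. For each $l$, introduce an auxiliary player with action $s_l$ and zero objective function. Attach it as a leaf to an existing player, who simulates it. Replace $g_l\le0$ by the shared equality $\sqrt2(g_l(x)+s_l)=0$ and the private inequality $-\sqrt2s_l\le0$.

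*Corollary 3:* Suppose that the $g_l$ are affine and that $w_{ij}=w_i$ in the enlarged network. There is $\bar\varepsilon>0$ such that, for all $\varepsilon\le\bar\varepsilon$ and all $\alpha\ge1$, every solution of (2) for the enlarged game satisfies $x(t)\to\tilde x_\alpha$. Here $\tilde x_\alpha$ is the penalized equilibrium of the original game.

*Proof:* Move the gradient of $2\sum_l(g_l+s_l)^2$ from the penalty to the pseudogradient. The resulting map is Lipschitz and independent of α. It is strongly monotone because

$$\rho\|\Delta x\|^2+4\sum_l(\nabla g_l^T\Delta x+\Delta s_l)^2$$

is positive definite. The remaining shared penalty is a convex quadratic, so Theorem 3 applies. At the equilibrium, $s_l$ minimizes $(g_l+s_l)^2+[-s_l]_+^2$, which gives $g_l+s_l=[g_l]_+/2$. Hence $4\alpha(g_l+s_l)\nabla g_l=\alpha\nabla[g_l]_+^2$, and $x=\tilde x_\alpha$. ■

## VI. Examples

*Example 1:* The six-player river basin game in [1] has the constraints $x_i\ge0$, $\sum_iv_ix_i\le2$, and $x_4+x_5\le10$, where $v_i>0$ and $\sum_iv_i=1.2$. Assumption 4 holds at $x^0=\frac53\mathbf 1$. Hence suitable objective functions on this feasible set make (2) oscillate throughout (6). For the same objective functions and a common estimator gain, two slack variables give convergence with one ε for all $\alpha\ge1$. No failure is claimed for the particular objective functions simulated in [1].

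*Example 2:* Take the complete graph on three players and the single constraint $\mathbf 1^Tx=0$. Let all weights and gains equal 1, except $w_{12}=1/46$. Then $T_{12}=31$, $T_{32}=16$, and the other off-diagonal lags equal 1. For $u=[2,1,-3]^T\perp\mathbf 1$, we have $u^TTu=1$. The matrix $G=Tuu^TT^T+I-uu^T/14$ is positive definite and satisfies $Gu=Tu$. Let $F(x)=Gx$ and $\phi_i=0$.

The transfer function from $x_j$ to $y_{ij}$ is $1-sT_{ij}+O(s^2)$. For fixed ε and $s=\lambda/(2\alpha)$, the characteristic matrix of (2) is therefore

$$2\alpha\mathbf 1\mathbf 1^T+G-\lambda T+O(1/\alpha).$$

Its determinant, divided by $6\alpha$, converges locally uniformly to $\det(U^T(G-\lambda T)U)$, where the columns of $U$ form an orthonormal basis of $\mathbf 1^\perp$. This polynomial is nonzero at $\lambda=0$ and vanishes at $\lambda=1$. By Hurwitz's theorem, for each $\varepsilon>0$, the system is unstable for all large α.

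## VII. Conclusion

Whether the gain of the distributed penalty method can be fixed in advance depends on the form of the shared constraints. Under Assumption 4, an inequality forces the worst-case gain for ill-conditioned games down to order $1/\alpha$, and this order is exact in the affine case. With one estimator gain per player, affine equalities impose no such restriction, and slack variables reduce affine inequalities to that case. The negative result does not cover two players, well-conditioned games, or inequalities combined with equalities.

## Appendix

The substitution $x_i=\sqrt{k_i}\,\hat x_i$ preserves the estimator and makes all $k_i$ equal to 1. It replaces β by at most $k_{\max}\beta$. The image of $\mathcal G(\rho,\theta)$ lies between $\mathcal G(k_{\max}\rho,k_{\min}\theta)$ and $\mathcal G(k_{\min}\rho,k_{\max}\theta)$. We may therefore assume $k_i=1$.

In Appendices A and D, we also move $\tilde x_\alpha$ to the origin. We subtract from $F$, $[\partial\psi_i]_N$, and $\alpha\nabla P$ their equilibrium values, which sum to zero. Thus $F(0)=0$, $\psi_i\ge\psi_i(0)=0$, and $P\ge P(0)=0$. Auxiliary symbols are local to each proof.

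### A. Proof of Theorem 1

Let $\Theta=\alpha P+\sum_i\psi_i$ and $\Lambda=\theta+\alpha\beta$. Then $\dot x=-\varepsilon(F(x)+s+h)$, where $s\in\partial\Theta(x)$ and $\|h\|\le\Lambda\|\tilde Y\|$. Since $x^Ts\ge\Theta(x)$, the chain rule gives

$$\begin{aligned}\frac{d}{dt}\frac{\|x\|^2}{2\varepsilon}&\le-\rho\|x\|^2-\Theta+\Lambda\|x\|\|\tilde Y\|\\ \dot\Theta&\le-\frac{\|\dot x\|^2}{\varepsilon}+(\theta\|x\|+\Lambda\|\tilde Y\|)\|\dot x\|.\end{aligned}\tag{8}$$

Put $a=\Gamma\Lambda\|\dot x\|$, $b=\Lambda\|\tilde Y\|$, and

$$V=\frac{\|x\|^2}{2\varepsilon}+\frac{\Gamma\Lambda}{\theta}\Theta+\frac{2\Lambda^2}{\rho}E .$$

By (4), (5), and (8),

$$\dot V\le-\rho\|x\|^2-\Theta+\|x\|(a+b)+\frac{ab}{\theta}-\frac{4a^2}{\rho}+\frac{2(a^2-b^2)}{\rho}.$$

Use $\|x\|(a+b)\le\rho\|x\|^2/2+(a^2+b^2)/\rho$ and $ab/\theta\le(a^2+b^2)/(2\rho)$. This yields

$$\dot V\le-\frac\rho2\|x\|^2-\Theta-\frac{b^2}{2\rho}\le-cV$$

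for some $c>0$. Hence solutions are global, and $(x,\tilde Y)\to0$ exponentially. ■

### B. Proof of Theorem 2

Multiplying the objective functions and α by a constant, and dividing ε by it, leaves both laws unchanged. We may thus take $\theta=2$.

*Step 1: Choice of a plane.* Let $\nu=\nabla g(x^0)/\|\nabla g(x^0)\|$. For $i\in S$, define $\Lambda_i(u)=\sum_jT_{ij}\nu_ju_j$. These functionals are pairwise distinct on $\nu^\perp$. Indeed, $u=e_i/\nu_i-e_k/\nu_k$ gives $\Lambda_i(u)=-T_{ik}<0<T_{ki}=\Lambda_k(u)$.

Since $\dim\nu^\perp\ge2$, we can choose a unit vector $q\perp\nu$ such that the numbers $\Lambda_i(q)$ are distinct and $q\notin\operatorname{span}\{\nu,e_i\}$ for all $i\in S$. Let $i_0\in S$ minimize $\Lambda_i(q)$. As $|S|\ge2$, the vectors $\nu,q,e_{i_0}$ are independent. Hence there is a unit vector $p\perp\nu,q$ with $p_{i_0}/\nu_{i_0}<0$. Set

$$\Pi=pp^T+qq^T,\quad J=qp^T-pq^T,\quad r=\|\Pi x\|,\quad z=x-\Pi x,\quad n=\nu^Tx.$$

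Because $Jp=q$, there are $\delta\in(0,0.1]$ and $\Delta\in(0,1]$ such that $\|\Pi x-p\|\le3\delta$ implies

$$\Lambda_i(Jx)\ge\Lambda_{i_0}(Jx)+\Delta\quad(i\in S\setminus\{i_0\}),\qquad-\frac{(\Pi x)_{i_0}}{r\nu_{i_0}}\ge\Delta.\tag{9}$$

Fix a smooth function χ of $\Pi x$, with values in $[-1,1]$, that equals $-1$ at $\Pi x=0$. On $r\ge1/2$, require that χ is nonnegative, equals 1 for $\|\Pi x-p\|\le\delta$, and vanishes for $\|\Pi x-p\|\ge2\delta$. Define

$$\gamma=\frac{60\rho}{\Delta\delta},\qquad\omega=c_0\rho,\qquad\kappa=\tfrac12\min_{i\in S}\nu_i^2 .$$

Below, $c_0\le1$ and ρ are taken sufficiently small. Constants in $O(\cdot)$ depend only on the network and on $\nu,p,q,\delta,\Delta,\chi$. In particular, they do not depend on $c_0,\rho,\varepsilon$, or α.

*Step 2: The game.* Write the original action as $x^0+Rx$, with $0<R\le1$. Divide $F$ by $R$ and $g$ by $R\|\nabla g(x^0)\|$. This preserves ρ and θ. Now $g(0)=0$. Choose $R$ so that, on $\|x\|\le5$, all other constraints hold strictly and $\|\nabla g-\nu\|\le\omega$.

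In these coordinates, take $\phi_i=0$ and $F=-v$, where

$$v(x)=Jx-2\rho\Pi x-z+\gamma\chi\,\nu.\tag{10}$$

This is the pseudogradient of $f_i(x)=\int_0^{x_i}F_i(u,x_{-i})\,du$. For small ρ, it is 2-Lipschitz. For an increment $h$, let $a=\|\Pi h\|$ and $b=\|h-\Pi h\|$. Then

$$h^T(F(x+h)-F(x))\ge2\rho a^2+b^2-O(\rho)ab\ge\rho\|h\|^2 .$$

The point $x^*=-\gamma\nu$ satisfies $F(x^*)=0$ and $g(x^*)\le-\gamma(1-\omega)<0$. Near this point both laws coincide with the unconstrained law. Theorem 1 with $\beta=0$ proves statement 1.

Let a prime denote differentiation with respect to $\varepsilon t$, and put $\sigma_i=g(y_i)$. While all $\|y_i\|\le5$, both laws read

$$x_i'=v_i(y_i)-\lambda_i\nabla_{x_i}g(y_i),\qquad\varepsilon\bar y_j'=A_j(x_j\mathbf 1-\bar y_j).\tag{11}$$

We set $\lambda_i=0$ for $i\notin S$. For $i\in S$:

- In (2), $\lambda_i=\hat\alpha[\sigma_i]_+$ with $\hat\alpha=2\alpha\|\nabla g(x^0)\|^2$.
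- In (3), $\lambda_i\in\hat\alpha\,\partial[\cdot]_+(\sigma_i)$ with $\hat\alpha=\alpha\|\nabla g(x^0)\|/R$.

Here $\nabla g(x^0)$ is the original gradient. For small $c_2$ and large $c_1$, the hypotheses give $\varepsilon\le\omega$ and

$$\bar\sigma:=\frac{2\gamma}{\kappa\hat\alpha}\le\frac{\varepsilon\Delta}{2}\ \text{ for (2)},\qquad\kappa\hat\alpha>2\gamma\ \text{ for (3)}.\tag{12}$$

For (3), put $\bar\sigma=0$.

*Lemma 2:* Let $i\in S$. Suppose $\sigma_i(0)\le\bar\sigma$ and $\sigma_i'\le U-\kappa\lambda_i$ for a constant $U\ge2\gamma$. Then $\lambda_i\le U/\kappa$ almost everywhere. If $U=2\gamma$, then also $\sigma_i\le\bar\sigma$.

*Proof:* For (2), $\sigma_i$ cannot exceed $U/(\kappa\hat\alpha)$. For (3), the bound is trivial if $\kappa\hat\alpha\le U$, which (12) excludes when $U=2\gamma$. Otherwise $\sigma_i$ cannot become positive. Then $\lambda_i=0$ where $\sigma_i<0$, and $\sigma_i'=0$ almost everywhere on $\{\sigma_i=0\}$. ■

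*Step 3: Invariant inequalities.* For $i\ne j$, let $m_{ij}=y_{ij}'-v_j(x)$, and let $\bar m_j$ collect these numbers. By (11), they are smooth functions of the state, and

$$y_{ij}=x_j-\varepsilon T_{ij}v_j(x)-\varepsilon(A_j^{-1}\bar m_j)_i.\tag{13}$$

*Lemma 3:* There are positive constants $K_1,K_2,K_3=O(1)$ such that the inequalities

$$\nu_jm_{ij}\le K_1\omega(1+T_{ij})\quad(i\ne j)\tag{14a}$$
$$n\ge-K_2\omega\tag{14b}$$
$$\sigma_i\le\bar\sigma\quad(i\in S)\tag{14c}$$
$$|m_{ij}|\le K_3\rho(1+T_{ij})\quad(i\ne j),\qquad\|z\|\le K_3\rho\tag{14d}$$

if all true initially, remain true as long as $1/2\le r\le2$. During that time, $\lambda_i=O(\rho)$.

*Proof:* It suffices to work on an initial interval on which $\|z\|\le1$ and $|m_{ij}|\le1$, because (14d) implies these bounds strictly. On such an interval, $\|x\|<3$, and (13) gives $y_i-x=O(\varepsilon)$. Hence (11) applies and $\sigma_i=n+O(\omega)$. Since $\nu^Tv=\gamma\chi-n$, differentiating $g(y_i)$ gives, for $i\in S$,

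$$\sigma_i'\le\gamma\chi-n+\sum_{j\ne i}\nu_jm_{ij}-\kappa\lambda_i+O(\omega).\tag{15}$$

A first application of Lemma 2 yields $\lambda_i=O(1)$. With $\mu=\sum_i\nu_i^2\lambda_i\ge0$, it follows that

$$x_j'=v_j(x)-\nu_j\lambda_j+O(\omega),\qquad n'=\gamma\chi-n-\mu+O(\omega).\tag{16}$$

In particular, $(v(x))'=O(1)$. Differentiating the estimator equation gives

$$\varepsilon\bar m_j'=A_j\big((x_j'-v_j(x))\mathbf 1-\bar m_j\big)+O(\omega).\tag{17}$$

We now verify the four inequalities in order.

By (16), $\nu_j(x_j'-v_j(x))\le O(\omega)$. Lemma 1, applied to $\nu_j\bar m_j$, proves (14a) for large $K_1$.

Choose $K_2$ so large that $n\le-K_2\omega/2$ forces all $\sigma_i<0$ and then, by (16) with $\mu=0$, forces $n'>0$. This proves (14b).

Substituting (14a) and (14b) into (15) gives $\sigma_i'\le\gamma+O(\omega)-\kappa\lambda_i\le2\gamma-\kappa\lambda_i$ for small $c_0$. A second application of Lemma 2 proves (14c) and $\lambda_i\le2\gamma/\kappa$.

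Finally, (16) now gives $x'-v(x)=O(\rho)$ and $z'=-z+O(\rho)$. Together with Lemma 1 for $\pm\bar m_j$, this proves (14d) for large $K_3$. ■

*Step 4: Only one player reacts.* Suppose that (14) holds and $1/2\le r\le2$. Then $n=O(\omega)$ by (14b) and (14c). Both $v(x)$ and $x'$ equal $Jx+O(\rho)$. By (13),

$$\sigma_i=g(x)-\varepsilon\Lambda_i(Jx)+O(\varepsilon\rho).$$

If $\|\Pi x-p\|\le3\delta$ and $i\in S\setminus\{i_0\}$, then (9), (12), and (14c) give

$$\sigma_i\le\sigma_{i_0}-\varepsilon\Delta+O(\varepsilon\rho)\le-\varepsilon\Delta/2+O(\varepsilon\rho)<0.$$

In this region, only $\lambda_{i_0}$ can be nonzero.

By (16), the radial motion satisfies

$$r'=-2\rho r+D+O(\omega),\qquad D=-\sum_{i\in S}\nu_i^2\lambda_i\frac{(\Pi x)_i}{r\nu_i}.$$

Everywhere, $|D|\le K_4\mu$ with $K_4=\max_{i\in S}|\nu_i|^{-1}$. In the region above, (9) gives $D\ge\Delta\mu$. Fix a Lipschitz function $\varphi(x)\in[-K_4,\Delta]$ that equals Δ for $\|\Pi x-p\|\le2\delta$ and $-K_4$ for $\|\Pi x-p\|\ge3\delta$. Then $\varphi\mu\le D\le K_4\mu$.

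*Step 5: The return map.* Let $\mathcal K$ be the set of states satisfying (14) and $\Pi x=-rp$ with $1\le r\le1+3\delta$. The polar angle of $\Pi x$ has derivative $1+O(\rho)$, and $r'=O(\rho)$. Thus a solution from $\mathcal K$ completes one turn in a rescaled time $\tau\in[6,7]$. During this turn, $|r-r(0)|\le\delta/4$, and (14) continues to hold.

Substitute $\mu=\gamma\chi-n-n'+O(\omega)$ and integrate by parts. Since $n=O(\omega)$, $(\varphi(x))'=O(1)$, and $\varphi\chi=\Delta\chi$, we get

$$\int_0^\tau\varphi\mu=\gamma\Delta\int_0^\tau\chi+O(\omega),\qquad\int_0^\tau\mu=\gamma\int_0^\tau\chi+O(\omega).$$

Consequently,

$$\gamma\Delta\int_0^\tau\chi-28\rho-O(\omega)\le r(\tau)-r(0)\le K_4\gamma\int_0^\tau\chi-6\rho+O(\omega).\tag{18}$$

For small $c_0$, there are three cases.

- If $r(0)\le1+\delta/4$, then $\chi=1$ while the angle is within $\delta/2$ of that of $p$. Hence $\int\chi\ge\delta/2$, and $r(\tau)-r(0)\ge2\rho-O(\omega)>0$.
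- If $r(0)\ge1+5\delta/2$, then $\chi=0$ throughout, and $r(\tau)<r(0)$.
- Otherwise, $|r(\tau)-r(0)|\le\delta/4$ already gives $r(\tau)\in[1,1+3\delta]$.

In each case the solution returns to $\mathcal K$. It therefore rotates forever, with $0.9\le\|x\|\le2$.

On $\{\Pi x=-rp,\ r\ge1\}$, we have $\chi=0$, so each $m_{ij}$ is linear in the state. Since $g$ is convex, $\mathcal K$ is convex. It is compact by (13) and (14d). It has nonempty interior relative to the hyperplane $q^Tx=0$, because the state with

$$r=1+\delta,\qquad z=-K_2\omega\nu/2,\qquad m_{ij}=0$$

satisfies all the inequalities strictly. Near this state the penalty vanishes, and the flow is smooth and transversal to the hyperplane. The solutions leaving $\mathcal K$ thus fill a set with nonempty interior.

For (2), the vector field is locally Lipschitz and the crossings are transversal. The return map $\mathcal K\to\mathcal K$ is then continuous, and Brouwer's theorem gives a periodic solution.

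*Step 6: Distance from the equilibria.* Let $\hat x$ be a Nash equilibrium of (1) with $\|\hat x\|<5$. The players' optimality conditions give $v_i(\hat x)=\hat\lambda_i\nabla_{x_i}g(\hat x)$, with $\hat\lambda_i\ge0$ and $\hat\lambda_ig(\hat x)=0$. If $g(\hat x)<0$, then $v(\hat x)=0$. If $g(\hat x)=0$, then $\nu^T\hat x=O(\omega)$ and

$$\kappa\sum_{i\in S}\hat\lambda_i\le\nabla g(\hat x)^Tv(\hat x)=O(\rho).$$

In both cases $v(\hat x)=O(\rho)$. Since $\|Jx-z\|=\|x\|$, (10) gives $\hat x=O(\rho)$. The solutions of Step 5 therefore stay at distance at least $1/2$ from every Nash equilibrium. Undoing the changes of coordinates gives $\eta_0$. ■

### C. Proof of Corollary 2

If there is no shared inequality, Theorem 1 applies with $\beta=0$. Conversely, let $g\le0$ be a shared inequality, and let $S$ be the set of actions on which $g$ depends, so that $|S|\ge2$. By Theorem 2, it suffices to verify Assumption 4.

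Some point violates $g\le0$ and satisfies all other constraints. The segment joining it to a Slater point contains a point where only $g$ is active. There $\nabla g\ne0$, by convexity and the Slater condition. Near this point, $\{g=0\}$ is a connected analytic hypersurface $Z$ on which the other constraints are inactive.

Suppose that $\nabla_{x_i}g$ vanishes identically on $Z$. Then $e_i$ is everywhere tangent to $Z$, so $Z$ contains a segment parallel to $e_i$. By analyticity, $g$ vanishes on the whole line. A finite convex function that is constant on a line is constant on every parallel line [16, Sec. 8]. Hence $i\notin S$.

Thus, for each $i\in S$, the analytic function $\nabla_{x_i}g$ is nonzero on an open dense subset of $Z$. Any point in the intersection of these subsets serves as $x^0$. ■

### D. Proof of Theorem 3

Let $H\succeq0$ be the Hessian of $\alpha P$. The action dynamics are

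$$\dot x_j/\varepsilon+r_j+(Hy_j)_j=-F_j(y_j),\qquad r_j\in\partial\psi_j(x_j).\tag{19}$$

The matrices $A_j$ have real positive eigenvalues. Let $1/\tau$ be the smallest of them. Define

$$\pi_i=1/w_i,\qquad\bar\pi=\sum_i\pi_i,\qquad\xi=\sum_i\pi_iy_i,\qquad\zeta=\xi+\tau\dot\xi .$$

We multiply (19) by $\zeta_j$ and sum over $j$.

*Step 1: The shared penalty.* Put $b_i=\xi_ie_i-\pi_iy_i$, so that $\sum_ib_i=0$. We have $\dot b_i=\sum_kL_{ik}y_k$. For components $j\ne i$, this is the estimator equation. For $j=i$, it follows because both sides sum to zero over the players. Therefore,

$$\zeta_ie_i=b_i+\pi_iy_i+\tau\sum_kL_{ik}y_k+\tau\pi_i\dot y_i .$$

With $L^+$ the pseudoinverse of $L$, let

$$V_H=\frac12\sum_{i,k}L^+_{ik}b_i^THb_k+\frac\tau2\sum_i\pi_iy_i^THy_i\ge0 .$$

Since $L^+L=I-\mathbf 1\mathbf 1^T/N$ and $\sum_ib_i=0$, the first term has derivative $\sum_ib_i^THy_i$. As $L\otimes H\succeq0$,

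$$\sum_i\zeta_i(Hy_i)_i=\dot V_H+\sum_i\pi_iy_i^THy_i+\tau\sum_{i,k}L_{ik}y_k^THy_i\ge\dot V_H.\tag{20}$$

*Step 2: The private terms.* Fix $j$. The matrix $A_j$ is self-adjoint for $\langle a,b\rangle=\sum_{i\ne j}\pi_ia_ib_i$. Take orthonormal eigenvectors $v_k$ with eigenvalues $\mu_k$, and retain those with $\langle\mathbf 1,v_k\rangle\ne0$. Set

$$u_k=\frac{\langle\bar y_j,v_k\rangle}{\langle\mathbf 1,v_k\rangle},\qquad\delta_k=x_j-u_k,\qquad\beta_k=\langle\mathbf 1,v_k\rangle^2(\tau\mu_k-1)\ge0 .$$

Then $\dot u_k=\mu_k\delta_k$, and $\delta_k$ is a linear function of $\tilde y_j$. Moreover, $\xi_j=\pi_jx_j+\sum_k\langle\mathbf 1,v_k\rangle^2u_k$ and $\sum_k\langle\mathbf 1,v_k\rangle^2=\bar\pi-\pi_j$. It follows that

$$\zeta_j=\bar\pi x_j+\tau\pi_j\dot x_j+\sum_k\beta_k\delta_k.\tag{21}$$

The chain rule and the monotonicity of $\partial\psi_j$ give

$$x_jr_j\ge0,\qquad\dot x_jr_j=\frac{d}{dt}\psi_j(x_j),\qquad\mu_k\delta_kr_j\ge\frac{d}{dt}\psi_j(u_k).$$

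Also, $\delta_k\dot x_j=\delta_k\dot\delta_k+\mu_k\delta_k^2$. Hence

$$\zeta_j(\dot x_j/\varepsilon+r_j)\ge\dot V_j+\tau\pi_j\dot x_j^2/\varepsilon\tag{22}$$

where

$$V_j=\frac1{2\varepsilon}\Big(\bar\pi x_j^2+\sum_k\beta_k\delta_k^2\Big)+\tau\pi_j\psi_j(x_j)+\sum_k\frac{\beta_k}{\mu_k}\psi_j(u_k)\ge0 .$$

*Step 3: The pseudogradient.* By (21), $\|\zeta-\bar\pi x\|$ is at most a network constant times $\|\dot x\|+\|\tilde Y\|$. Furthermore, $\|F(x)\|\le\theta\|x\|$ and $\|[F_j(y_j)]_N-F(x)\|\le\theta\|\tilde Y\|$. Strong monotonicity, Young's inequality, and $\rho\le\theta$ give

$$-\sum_j\zeta_jF_j(y_j)\le-\frac{\bar\pi\rho}{2}\|x\|^2+M(\|\dot x\|^2+\|\tilde Y\|^2)$$

where $M=K\theta^2/\rho$ and $K>0$ depends only on the network.

Let $V=V_H+\sum_jV_j+2ME$. Combining the last inequality with (4), (19), (20), and (22) yields

$$\dot V\le-\frac{\bar\pi\rho}{2}\|x\|^2-M\|\tilde Y\|^2-\Big(\frac{\tau\min_i\pi_i}{\varepsilon}-M(1+2\Gamma^2)\Big)\|\dot x\|^2 .$$

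The last term is nonpositive for $\varepsilon\le c_4\rho/\theta^2$, where $c_4=\tau\min_i\pi_i/(K(1+2\Gamma^2))$. The function $V$ is continuous, positive definite, and radially unbounded in $(x,\tilde Y)$. The origin is therefore globally asymptotically stable. ■
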